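# A SHARP CONVERSE TO THE ERROR-MINIMIZING PROPERTY OF THE LOÈVE-KARHUNEN EXPANSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ensemble of normalized signals is expanded in an arbitrary complete orthonormal system, and the sum $C$ of the moduli of the elements of its autocorrelation matrix is assumed finite. We bound the amount by which $k$ terms of the Loève-Karhunen (L-K) expansion can improve on the best fixed choice of $l$ terms of the given system. The bound is an explicit polygonal function of $C$ which depends only on $l/k$. For a given ratio $l/k$ it is attained at every rational $C>1$, for suitable $k$ and $l$. In particular, for integer $m\ge1$, the mean square error with $mk$ terms exceeds the L-K error with $k$ terms by at most $(C-1)/(4m-2)$.

The result rests on a new eigenvalue inequality. If a finite hermitian matrix $K$ has unit diagonal and elements of modulus at most one, then

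$$\sum_{m\ge1}\operatorname{tr}(K-m)_+\le\sum_{i<j}|K_{ij}|.$$

For coefficients of equal mean square, this also gives the best dimension-free bound for every convex criterion of concentration. For graphs, it extends Stanley's bound on the largest eigenvalue to the whole positive spectrum.

## SECTION I

## INTRODUCTION

The function system used to compress a family of signals is often chosen before the signals are seen. Its coefficients are then correlated, and a system adapted to the ensemble would do better. One would like to know how much better without having to compute the adapted system.

Watanabe (ref 9) showed that the L-K system minimizes the entropy of the mean squared coefficients. He also gave a proof, through double-stochastic matrices, that it minimizes the truncation error at every length. These theorems give the sign of the advantage but not its size. The present paper determines the largest size of the advantage in error that is compatible with a given amount of correlation. Equivalently, it gives a sharp lower bound on the L-K error from quantities observed in any other system.

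Correlation will be measured by the sum $C$ of the moduli of the elements of the autocorrelation matrix. In transform coding, $1/C$ is a customary figure of merit, the transform efficiency (ref 5). The extremal ensembles turn out to be those whose coefficients fall into groups, with perfect correlation inside a group and none between groups. A group has an integral number of members, and the answer is consequently a polygon. The main work is to show that no matrix with fractional eigenvalues can rise above the sides of this polygon.

Sections II to IV give the definitions and theorems, and sections V and VI give examples. The central lemma is proved in the appendices. Sharpness always refers to bounds that hold in all dimensions; we do not find the optimum for each fixed dimension or each fixed pair of lengths.

Some related work should be mentioned. Ky Fan's inequality (ref 2) bounds the advantage at equal lengths by $(C-1)/2$, and this is the first side of our polygon for $l=k$. Bhatia and Sharma (ref 3) use off-diagonal elements to estimate the gap between eigenvalues and diagonal elements from the opposite side. Rana, Parashar, Winter and Lewenstein (ref 7) proved, in the language of quantum coherence, that the advantage in entropy is at most $\log C$. Glazyrin and Park (ref 6) proved that $\sum_{i<j}|K_{ij}|$ is at least the nullity of a matrix $K$ with unit diagonal. For positive semidefinite $K$, that bound follows from the first term of the series in theorem 1.

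For graphs, theorem 1 strengthens bounds of Brualdi and Hoffman (ref 4), Stanley (ref 8), and Wu and Elphick (ref 10). Three devices in Appendix II come from work on the square energies of graphs. Superadditivity over vertex partitions appears in Zhang (ref 11) and in Akbari, Kumar, Mohar and Pragada (ref 1). The use of the distance to the positive semidefinite cone, and the removal of one vertex of an induced three-vertex path, are taken from ref 11. We apply these devices to a shifted matrix with arbitrary phases, and prove all the estimates needed.

## SECTION II

## MEASURES OF ERROR AND OF CORRELATION

Let real or complex signals $f^{(\alpha)}$ of unit norm occur with probabilities $w^{(\alpha)}$. Let $c_i^{(\alpha)}$ be their coefficients in a complete orthonormal system $\{\psi_i\}$. The autocorrelation matrix

$$G_{ij}=\sum_\alpha w^{(\alpha)}c_i^{(\alpha)}c_j^{(\alpha)*}$$

is positive semidefinite and has trace one. Write $\rho_i=G_{ii}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues. The eigenfunctions form the L-K system $\{\phi_j\}$. The mean square errors to be compared are

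$$E_\psi(l)=1-(\text{sum of the } l \text{ largest }\rho_i),\qquad E_\phi(k)=1-\sum_{j\le k}\lambda_j .\tag{1}$$

The error-minimizing property states that $E_\phi(k)\le E_\psi(k)$.

The *total correlation* is

$$C=\sum_{i,j}|G_{ij}|=1+2\sum_{i<j}|G_{ij}|.\tag{2}$$

It is assumed finite throughout. It equals one exactly when the $\psi_i$ are eigenfunctions.

A *grouped ensemble* is constructed as follows. Divide $M$ of the $\psi_i$ into groups. To a group of size $n$ assign one signal, equal to $n^{-1/2}$ times the sum of its members, and give it probability $n/M$. (Sharing this probability equally between the signal and its negative gives mean zero and the same $G$.)

In this ensemble each of the $M$ functions has $\rho_i=1/M$, and a group of size $n$ contributes one nonzero eigenvalue, $n/M$. If a fraction $\pi_n$ of the $M$ functions lies in groups of size $n$, then

$$C=\sum_n n\pi_n.\tag{3}$$

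We write $x_+=\max(x,0)$, and a scalar added to a matrix stands for that multiple of the identity. For a finite hermitian matrix $X$, the number $\operatorname{tr}X_+$ is the maximum of $\operatorname{tr}QX$ over $0\le Q\le 1$. It is therefore a convex, nondecreasing function of $X$.

## SECTION III

## EXTREMAL PROPERTY OF GROUPED ENSEMBLES

Define

$$h(r)=\sum_{m=1}^\infty (r-m)_+ .$$

This convex function vanishes for $r\le1$ and is strictly increasing for $r\ge1$. If $r=n+\theta$, with $n\ge0$ an integer and $0\le\theta\le1$, then

$$2h(r)=n(n-1)+2n\theta=r(r-1)+\theta(1-\theta).\tag{4}$$

Thus $h$ interpolates linearly the number of pairs in a group.

**Theorem 1.** *Let $K$ be a finite hermitian matrix with $K_{ii}=1$ and $|K_{ij}|\le1$. Then*

$$\operatorname{tr}h(K)=\sum_{m=1}^\infty\operatorname{tr}(K-m)_+\ \le\ \sum_{i<j}|K_{ij}|.\tag{5}$$

*Moreover, $h$ is the largest convex function on $[0,\infty)$, vanishing at $0$, for which this inequality holds for all positive semidefinite $K$ with unit diagonal.*

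Positivity of $K$ is not assumed in eq 5, and this freedom permits a reduction to a discrete problem. Call a finite hermitian matrix a *pattern* if its diagonal elements are one and its other elements have modulus zero or one. Its *graph* joins distinct indices $i,j$ when $K_{ij}\ne0$.

**Lemma 1.** *A pattern $K$ whose graph has $e$ edges satisfies $\operatorname{tr}h(K)\le e$. Equality holds exactly when the block of $K$ on each connected component has rank one.*

Both sides add over components, so it suffices to consider connected graphs. Appendix I treats complete graphs. Appendix II proves strict inequality for all other connected graphs; their patterns cannot have rank one.

**Proof of Theorem 1.** For each $i<j$, replace $K_{ij}$ by $K_{ij}/|K_{ij}|$ with probability $|K_{ij}|$, and by zero otherwise. Replace $K_{ji}$ by the conjugate value. The result is a random pattern whose mean is $K$ and whose mean number of edges is $\sum_{i<j}|K_{ij}|$. Since $\operatorname{tr}h$ is convex, Jensen's inequality and lemma 1 give eq 5.

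Now let a convex function $F$ with $F(0)=0$ satisfy the inequality for positive semidefinite $K$. The $n\times n$ matrix of ones gives $F(n)\le n(n-1)/2=h(n)$. As $h$ is linear between consecutive integers, $F\le h$ on $[0,\infty)$. ∎

We first draw a consequence for coefficients of equal mean square. A single distribution of group sizes then dominates the given ensemble under all convex criteria at once.

**Theorem 2.** *Suppose that $M$ of the $\rho_i$ equal $1/M$. There is a finitely supported probability distribution $\{\pi_n\}$ on the positive integers, with $\sum n\pi_n\le C$, such that*

$$\frac1M\sum_{j=1}^M F(M\lambda_j)\le\sum_n\pi_n\frac{F(n)}n\tag{6}$$

*for every convex $F$ on $[0,\infty)$ with $F(0)=0$.*

**Proof.** Let $K$ be $MG$ restricted to these $M$ indices; the other elements of $G$ vanish. For each eigenvalue $r=n+\theta$ of $K$, place mass $1-\theta$ at $n$ and mass $\theta$ at $n+1$. Let $\nu_n$ be the total mass at $n$, and put $\pi_n=n\nu_n/M$.

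The splitting preserves means, so $\sum\pi_n=\operatorname{tr}K/M=1$, and convexity gives eq 6. By eq 4,

$$(1-\theta)n^2+\theta(n+1)^2=r+2h(r).$$

Hence $\sum n\pi_n=1+2\operatorname{tr}h(K)/M$, which is at most $C$ by theorem 1. ∎

When the $\pi_n$ are rational, the right side of eq 6 is the value of the left side for a grouped ensemble with these fractions. Any $\{\pi_n\}$ can be approximated by rational fractions without increasing its mean: round down the $\pi_n$ with $n\ge2$ and add the remainder to $\pi_1$. Therefore, among ensembles with equal nonzero $\rho_i$, arbitrary $M$, and total correlation at most $C$, the grouped ensembles already give the supremum of each such criterion. Watanabe's entropy criterion corresponds to $F(r)=r\log r$.

## SECTION IV

## CONVERSE OF THE ERROR-MINIMIZING PROPERTY

We now allow arbitrary $\rho_i$, finite or infinite in number. For $\mu>0$ put $n_0=\max(2,\lfloor2\mu\rfloor)$, and note that $n_0>\mu$. Let $\Gamma_\mu$ be the function on $[1,\infty)$ whose graph is the polygon with vertices

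$$\bigl(n,\ (1-\mu/n)_+\bigr),\qquad n=1,\ n_0,\ n_0+1,\ n_0+2,\ \ldots\tag{7}$$

**Theorem 3.** *For any normalized ensemble, any complete orthonormal system with finite total correlation $C$, and any positive integers $k$ and $l$,*

$$E_\phi(k)\ \ge\ E_\psi(l)-\Gamma_{l/k}(C).\tag{8}$$

*For every rational $\mu>0$ and every rational $C>1$, equality holds for some grouped ensemble of total correlation $C$ and some $k,l$ with $l/k=\mu$.*

The passage from theorem 1 to unequal $\rho_i$ is made by cutting them off at a common level.

**Lemma 2.** *For each $l\ge1$ there is a nonnegative, nonincreasing, convex function $g$ on $[0,\infty)$ such that*

$$g(0)\le1,\qquad \sum_{m=1}^\infty g(m)\le\frac{C-1}2,\qquad E_\psi(l)-E_\phi(k)\le g(l/k)\quad(k\ge1).\tag{9}$$

**Proof.** Let $s$ be the $l$-th largest $\rho_i$. If $s=0$, then $E_\psi(l)=0$ and we take $g=0$. Otherwise let $R$ be the diagonal matrix with elements $1$ where $\rho_i\le s$ and $\sqrt{s/\rho_i}$ elsewhere. Let $\lambda'_1\ge\lambda'_2\ge\cdots$ be the eigenvalues of $G'=RGR$, and put

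$$g(x)=\sum_j(\lambda'_j-xs)_+ .$$

This function is nonnegative, nonincreasing and convex, and $g(0)=\operatorname{tr}G'\le1$.

The matrix $G'$ is positive semidefinite with diagonal elements at most $s$, so $|G'_{ij}|\le\min(s,|G_{ij}|)$. Take a finite leading section of $G'/s$ and raise its diagonal elements to one. No eigenvalue decreases, and theorem 1 applies to the resulting matrix. This proves the second assertion for each finite section. The eigenvalues of the sections increase to the $\lambda_j'$ by the minimax principle, so monotone convergence proves it for $G'$.

For the third assertion, write

$$G=G^{1/2}R^2G^{1/2}+G^{1/2}(1-R^2)G^{1/2}.$$

The first summand has the same nonzero eigenvalues as $G'$. The second is positive semidefinite, with trace

$$\sum_i(\rho_i-s)_+=1-E_\psi(l)-ls.$$

The sum of the $k$ largest eigenvalues is subadditive (Ky Fan's inequality, ref 2). Hence

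$$1-E_\phi(k)\le\sum_{j\le k}\lambda'_j+1-E_\psi(l)-ls .$$

It follows that $E_\psi(l)-E_\phi(k)\le\sum_{j\le k}(\lambda'_j-ls/k)\le g(l/k)$. ∎

**Proof of Theorem 3.** Put $\mu=l/k$. Jensen's inequality, applied to $g(1),\ldots,g(n)$, and eq 9 give

$$g\Bigl(\frac{n+1}2\Bigr)\le\frac{C-1}{2n},\qquad n=1,2,\ldots\tag{10}$$

We show that each side of the polygon, extended to a line and evaluated at $C$, is at least $g(\mu)$.

Let $n\ge1$ and $n\ge2\mu-1$. Convexity between $0$ and $(n+1)/2$ yields

$$g(\mu)\le1-\frac{2\mu}{n+1}+\frac{\mu(C-1)}{n(n+1)}.$$

As a function of $C$, the right side is the line through $(n,1-\mu/n)$ and $(n+1,1-\mu/(n+1))$. This accounts for all sides when $\mu\le1$, and for all but the first when $\mu>1$.

If $\mu>1$, write $2\mu=n_0+t$ with $0\le t<1$. Convexity between $n_0/2$ and $(n_0+1)/2$ gives

$$g(\mu)\le(C-1)\Bigl[\frac{1-t}{2(n_0-1)}+\frac t{2n_0}\Bigr]=(C-1)\,\frac{1-\mu/n_0}{n_0-1}.$$

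This is the first side. Thus $g(\mu)\le\Gamma_\mu(C)$, and eq 8 follows from eq 9.

For equality, let $n'<C\le n''$, where $n'$ and $n''$ are consecutive abscissas in eq 7. Write $C=\pi n'+(1-\pi)n''$, with $\pi$ rational. Form a grouped ensemble with a fraction $\pi$ of its $M$ functions in groups of size $n'$ and the rest in groups of size $n''$. By eq 3 its total correlation is $C$.

Let $k$ be the number of groups of size greater than $\mu$. Since $n''>\mu$, we have $k\ge1$. After multiplying the numbers of groups by a common integer, we may assume that $l=\mu k$ is an integer. Then $l\le M$, and

$$E_\psi(l)-E_\phi(k)=\frac1M\sum_{\text{groups}}(\text{size}-\mu)_+=\pi\Bigl(1-\frac\mu{n'}\Bigr)_++(1-\pi)\Bigl(1-\frac\mu{n''}\Bigr)=\Gamma_\mu(C).\qquad∎$$

Taking $n=2m-1$ in eq 10 gives, for every integer $m\ge1$,

$$E_\psi(mk)\le E_\phi(k)+\frac{C-1}{4m-2}.\tag{11}$$

The constant cannot be lowered, because the last term equals $\Gamma_m(C)$ for $1\le C\le2m$.

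Lemma 2 also limits the advantages at different lengths jointly. With $E_\phi(0)=1$, the monotonicity of $g$ gives

$$\sum_{m=1}^\infty\bigl[E_\psi(l)-E_\phi(\lfloor l/m\rfloor)\bigr]_+\le\frac{C-1}2.\tag{12}$$

The classical estimate bounds the first term of this series by $(C-1)/2$. All the other terms can thus be added without changing the bound.

## SECTION V

## EXAMPLE FROM CODING: TRANSFORM EFFICIENCY

Suppose that a transform has efficiency 90 per cent on some ensemble, so that $C=10/9$. By eq 11, its error exceeds the L-K error of the same length by at most $1/18$ of the signal energy. If it may keep twice as many terms, the excess is at most $1/54$. With three times as many, it is at most $1/90$. Each of these figures is attained by some ensemble of that efficiency.

At low efficiency the later sides of the polygon come into play. At 40 per cent we have $C=5/2$. The classical estimate for equal lengths is then $3/4$, while the exact worst case is $\Gamma_1(5/2)=7/12$. For $C\ge3$ the classical estimate says nothing, whereas $\Gamma_1(C)\le1-1/C$ for every $C$.

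## SECTION VI

## EXAMPLE FROM CLUSTERING: SPECTRUM OF A GRAPH

Let a graph have $e$ edges and adjacency eigenvalues $a_1\ge a_2\ge\cdots$. Its adjacency matrix plus the identity is a pattern. Lemma 1 gives

$$\sum_j\sum_{m=0}^\infty(a_j-m)_+\le e,\tag{13}$$

with equality exactly when the graph is a disjoint union of complete graphs.

By eq 4, this implies $\sum_{a_j>0}a_j(a_j+1)\le2e$. The first term alone gives Stanley's inequality $a_1(a_1+1)\le2e$ (ref 8). If $s^+$ is the sum of the squares of the positive eigenvalues, we also recover the inequality $s^++\sqrt{s^+}\le2e$ of ref 10.

The term $\theta(1-\theta)$ in eq 4 yields exact results for clusters of unequal size. Let $n\ge1$ and $0\le b<k$ be integers. For a graph with at least $k$ vertices,

$$e\le k\binom n2+bn\quad\text{implies}\quad a_1+\cdots+a_k\le k(n-1)+b.\tag{14}$$

Indeed, if $\bar a$ is the mean of $a_1,\ldots,a_k$, then $k\,h(1+\bar a)\le e\le k\,h(n+b/k)$, and $h$ is strictly increasing on $[1,\infty)$. Equality holds for the disjoint union of $b$ complete graphs of order $n+1$ and $k-b$ of order $n$. The case $k=1$ is the bound of Brualdi and Hoffman (ref 4).

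## APPENDIX I

## PROOF OF LEMMA 1 FOR COMPLETE GRAPHS

For any pattern, $\operatorname{tr}K(K-1)=2e$. Summing over the eigenvalues $r$ of $K$, we obtain

$$2e-2\operatorname{tr}h(K)=\sum_r\bigl[r(r-1)-2h(r)\bigr].\tag{15}$$

The bracket equals $r(r-1)$ for $r\le1$. By eq 4 it is at least $-1/4$ for all $r$.

Suppose that the graph is complete and has $k$ vertices. Then $e=h(k)$, $\operatorname{tr}K=k$ and $\operatorname{tr}K^2=k^2$. The case $k=1$ is immediate. For $k\ge2$, let $p\ge1$ be the number of eigenvalues greater than one, and let $\sigma$ be their sum.

*Case 1: $\sigma-p+1<k$.* The function $x\mapsto h(1+x)$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. Hence $\operatorname{tr}h(K)\le h(\sigma-p+1)<h(k)$.

*Case 2: $\sigma-p+1\ge k$ and $p\ge2$.* The right side of eq 15 is at least

$$-\sum_{r\le1}r-\frac p4=\sigma-k-\frac p4\ge p-1-\frac p4>0 .$$

*Case 3: $p=1$ and $\sigma\ge k$.* Since $\operatorname{tr}K^2=k^2$, we have $\sigma=k$ and all other eigenvalues vanish. Thus $K$ has rank one and $\operatorname{tr}h(K)=e$.

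Every pattern of rank one with $k\ge2$ falls under case 3. This proves the lemma for complete graphs, with its equality condition.

## APPENDIX II

## PROOF OF LEMMA 1 FOR THE OTHER CONNECTED GRAPHS

Fix a pattern $K$ and a positive semidefinite matrix $P$ of the same order. A set of vertices is called connected or complete according to the graph it induces; a single vertex is complete. For a vertex set $S$ define

$$\Phi(S)=\sum_{i\in S}P_{ii}(P_{ii}-1)+\sum_{\substack{i,j\in S\\ i\ne j}}|K_{ij}-P_{ij}|^2 ,\tag{16}$$

where the second sum runs over ordered pairs. For disjoint sets we have

$$\Phi(S\cup S')\ge\Phi(S)+\Phi(S').\tag{17}$$

We shall show that $\Phi\ge-1/4$ on complete sets and $\Phi>0$ on all other connected sets. The symbol $\|\cdot\|$ denotes the Frobenius norm.

**Lemma 3.** *Let $Q$ be complete with $k$ vertices, and let $\kappa=1-1/(2k)$. Then*

$$\Phi(Q)\ge-\frac14+\sum_{i,j\in Q}\bigl(|P_{ij}|-\kappa\bigr)^2 .$$

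**Proof.** Put $d_{ij}=1-|P_{ij}|$ for $i,j\in Q$. Then $P_{ii}(P_{ii}-1)=d_{ii}^2-d_{ii}$, and $|K_{ij}-P_{ij}|^2\ge d_{ij}^2$ for $i\neq j$. Positivity of $P$ gives $|P_{ij}|\le(P_{ii}+P_{jj})/2$, whence $\sum_{i,j}d_{ij}\ge k\sum_id_{ii}$. Therefore

$$\Phi(Q)\ge\sum_{i,j}\Bigl(d_{ij}^2-\frac{d_{ij}}k\Bigr)=\sum_{i,j}\Bigl(d_{ij}-\frac1{2k}\Bigr)^2-\frac14.\qquad∎$$

**Lemma 4.** *Let $S$ be connected. Suppose that, for some $v\in S$, the set $S\setminus\{v\}$ has $q\ge2$ components, all complete. Then $\Phi(S)>0$.*

**Proof.** Call the components $Q_1,\ldots,Q_q$, and let $\kappa_t<1$ be the constant of lemma 3 for $Q_t$. Define a hermitian matrix $Z$ on $S$ as follows.

- Put $Z_{vv}=1/2$, and $Z_{vi}=K_{vi}$ for $i\ne v$.
- For $i,j\in Q_t$, put $Z_{ij}=\kappa_tP_{ij}/|P_{ij}|$, or $Z_{ij}=\kappa_t$ if $P_{ij}=0$.
- Between different components, put $Z_{ij}=0$.

With $P$ restricted to $S$, lemma 3 gives

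$$\Phi(S)\ge\|P-Z\|^2-\frac{q+1}4 .$$

Suppose that $\Phi(S)\le0$. Then $Z+L$ is positive semidefinite for every $L\ge\frac12\sqrt{q+1}$, because the operator norm of $P-Z$ is at most $L$.

For a vector $y$ supported on one component, put

$$V(y)=y^*(Z+L)y+2\operatorname{Re}\sum_iZ_{vi}y_i .$$

It suffices to find one admissible $L$, and a vector $y_t$ on each $Q_t$, with

$$V(y_t)<-\frac{L+1/2}q .\tag{18}$$

The vector $x$ equal to $1$ at $v$ and to $y_t$ on $Q_t$ then has $x^*(Z+L)x=L+\frac12+\sum_tV(y_t)<0$, a contradiction. Since $S$ is connected, each $Q_t$ contains a neighbor of $v$.

For $q\ge3$, take $L=\frac12\sqrt{q+1}\ge1$. The best vector supported on one neighbor of $v$ gives

$$V=-\frac1{\kappa_t+L}<-\frac1{1+L}.$$

Since $q=(4L-2)(L+\frac12)\ge(1+L)(L+\frac12)$, eq 18 holds.

For $q=2$, take $L=7/8$, which exceeds $\sqrt3/2$. Eq 18 now requires $V<-11/16$. At least one of the following cases applies to each $Q_t$.

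(a) *$Q_t$ is a single vertex.* Here $\kappa_t=1/2$, and the preceding choice gives $V=-8/11$.

(b) *$Q_t$ contains two neighbors of $v$.* Give both the modulus $u=8/23$, with phases making both terms $Z_{vi}y_i$ negative. Then $V\le(4+2L)u^2-4u=-16/23$.

(c) *$Q_t$ contains a neighbor $a$ and a non-neighbor $b$ of $v$.* Take $|y_a|=2/3$ and $|y_b|=1/3$, with phases making $Z_{va}y_a$ and $y_a^*Z_{ab}y_b$ negative. Then $V=\kappa_t/9+5L/9-4/3\le-53/72$.

Each of these three values is below $-11/16$. ∎

For $v\in S$, the decrease of $\Phi$ on removing $v$ is

$$D_v=\Phi(S)-\Phi(S\setminus\{v\})=P_{vv}(P_{vv}-1)+2\sum_{j\in S\setminus\{v\}}|K_{vj}-P_{vj}|^2 .$$

**Lemma 5.** *Let $a,b,c\in S$ form an induced path with middle vertex $b$. Then $D_a+2D_b+D_c>3/4$.*

**Proof.** Put $X=P-K+\frac12$. Discarding the terms that involve other vertices, we find $D_a+2D_b+D_c+1\ge\Omega$, where

$$\Omega=X_{aa}^2+2X_{bb}^2+X_{cc}^2+6|X_{ab}|^2+6|X_{bc}|^2+4|X_{ac}|^2 .$$

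Let $x$ be supported on the path, with $x_b=3$, $x_a=-2K_{ab}$ and $x_c=-2K_{cb}$. Since $K_{ac}=0$,

$$x^*\bigl(K-\tfrac12\bigr)x=\tfrac{17}2-24=-\tfrac{31}2 .$$

As $x^*Px\ge0$, it follows that

$$\tfrac{31}2\le x^*Xx\le4|X_{aa}|+9|X_{bb}|+4|X_{cc}|+12|X_{ab}|+12|X_{bc}|+8|X_{ac}| .$$

By the Cauchy-Schwarz inequality, the square of the right side is at most

$$\bigl(16+\tfrac{81}2+16+24+24+16\bigr)\,\Omega=\tfrac{273}2\,\Omega .$$

Hence $\Omega\ge961/546>7/4$. ∎

**Lemma 6.** *If $S$ is connected and not complete, then $\Phi(S)>0$.*

**Proof.** We use induction on the size of $S$. Let $q(v)$ be the number of complete components of $S\setminus\{v\}$. Every other component of $S\setminus\{v\}$ has $\Phi>0$ by the inductive hypothesis.

Suppose first that $q(v)\ge2$ for some $v$. Apply lemma 4 to $v$ together with its complete components, and add the remaining components by eq 17. This gives $\Phi(S)>0$. It covers the smallest case, a path on three vertices.

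We may now assume that $S$ has at least four vertices and that $q(v)\le1$ for all $v$. Being connected and not complete, $S$ contains an induced path on three vertices. Enlarge this path to $S$ one vertex at a time, keeping the set connected, and let $u$ be the last vertex added. Then $S\setminus\{u\}$ is connected and not complete, so $q(u)=0$.

The vertex $u$ itself lies on an induced three-vertex path. If $u$ is adjacent to all other vertices, use two of them that are not adjacent to each other. Otherwise use a shortest path to a vertex at distance two from $u$.

Call this path $a,b,c$, with $b$ in the middle. Since it contains $u$, we have $q(a)+2q(b)+q(c)\le3$. By lemma 5, one of its vertices $v$ satisfies $D_v>q(v)/4$. Lemma 3, the inductive hypothesis and eq 17 give $\Phi(S\setminus\{v\})\ge-q(v)/4$. Therefore

$$\Phi(S)=D_v+\Phi(S\setminus\{v\})>0.\qquad∎$$

**Completion of the proof of Lemma 1.** Let the graph of $K$ be connected and not complete, with vertex set $S$. Choose $P=(K-\frac12)_+$. Each bracket in eq 15 is at least $(\frac12-r)_+^2-\frac14$. Consequently

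$$2e-2\operatorname{tr}h(K)\ \ge\ \bigl\|K-\tfrac12-P\bigr\|^2-\frac{|S|}4=\Phi(S)>0,$$

by lemma 6. Together with Appendix I, this proves lemma 1. ∎
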